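\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
{\Large\textbf{Sharp H\"older exponents for the limiting spectral distribution, away from the origin, as a function of the spectral density}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

Key words: random matrices, stationary random fields, spectral density, quadratic vector equation, modulus of continuity, total variation.

Mathematics Subject Classification (2020): 60B20, 60G60, 45G10.

\begin{center}
\textbf{Abstract}
\end{center}

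Peligrad and Peligrad described the limiting eigenvalue distribution for a large class of matrices with stationary entries by an equation whose kernel is the spectral density. Their main tool is the weak continuity of this distribution under $\mathbb{L}_1$ convergence of the kernel. We determine how far this continuity can be strengthened. Take any two symmetric spectral densities at $\mathbb{L}_q$ distance $\delta\le1$. Outside a fixed neighborhood of the origin, the eigenvalue densities differ uniformly by $O(\delta^{\min\{q/8,\,q/(2q+4),\,1/3\}})$. On the same set, the total variation distance is $O(\delta^{\min\{q/3,\,q/(q+1)\}}\log^2(2/\delta))$ and the distribution functions differ by $O(\delta^{\min\{q/2,\,1\}})$. We construct examples showing that none of these exponents can be increased, for any $1\le q\le\infty$, even for finite range dependent Gaussian fields with uniformly bounded spectral densities. For kernels which are not symmetric, even weak continuity fails.

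\section{Introduction}

This paper concerns the sensitivity of the limiting spectrum of a symmetric random matrix to the correlations of its entries. For Gaussian entries with absolutely summable stationary covariances, Khorunzhy and Pastur \cite{KP} identified the limit through an equation going back to Wegner \cite{W}. Finite range dependence was treated by Anderson and Zeitouni \cite{AZ}, Gaussian fields with long memory by Chakrabarty \textit{et al.} \cite{CHS}, and functions of independent identically distributed (i.i.d.) variables by Banna \textit{et al.} \cite{BMP}.

Peligrad and Peligrad \cite{PP} extended the equation to spectral densities which are merely integrable. They rely on a continuity result, their Proposition 4, which they single out as being of independent interest. It asserts that $\mathbb{L}_1$ convergence of the kernels implies weak convergence of the limiting distributions. One may ask whether the eigenvalue densities converge as well, and how fast.

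The quantitative results we know are of two kinds. Those valid in great generality concern weak distances. The couplings used in \cite{CHS} and \cite{PP} are of this kind, and so are the H\"older bounds of Mai \cite{Mai} for the L\'evy distance. Results about densities require more structure. Ajanki \textit{et al.} \cite{AEK1,AEK2} developed a regularity and stability theory for uniformly primitive kernels with bounded solutions, where the worst singularity is a cubic root cusp. Alt \textit{et al.} \cite[Proposition 2.3]{Alt} proved that the density is locally H\"older continuous in the data, in operator norm and with an unspecified exponent (see also their Section 10). They assume flatness, which here means that the kernel is bounded above and away from zero. None of these hypotheses is available in the setting of \cite{PP}.

In this paper we find the best H\"older exponents, away from the origin, over the whole class of symmetric integrable kernels. We do so for every $\mathbb{L}_q$ distance between the kernels and for three distances between the limiting laws. For $q=1$, the case considered in \cite{PP}, the exponent is $1/2$ for distribution functions, $1/3$ in total variation (up to a logarithm), and $1/8$ for the uniform distance between densities. The value $1/3$ which the cusp suggests for the uniform distance is correct only when $q\ge4$. For smaller $q$, a small set of resonant frequencies, weakly coupled to a cusp, has a larger effect.

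Section 2 states the results. The upper bounds are proved in Section 3. Section 4 contains the examples which give the lower bounds.

\section{Results}

We write $\|\cdot\|_q$ for the $\mathbb{L}_q$ norm with respect to Lebesgue measure on $[0,1]$ or $[0,1]^2$. Integrals without limits are over these sets. A point of the upper half plane $\mathbb{C}^+$ is written $z=E+\ii\eta$, and a prime denotes differentiation in $z$. The letter $C$ stands for absolute constants, and $L(\tau)=\log(2/\tau)$.

A \textit{kernel} is a nonnegative integrable function $b$ on $[0,1]^2$ with $b(x,y)=b(y,x)$. Put $(Bh)(x)=\int b(x,y)h(y)\dd y$ and consider, for $z\in\mathbb{C}^+$ and almost every $x$,
\begin{equation}
-\frac1{g(x,z)}=z+(Bg)(x,z),\qquad \Im g(x,z)>0,\quad |g(x,z)|\le\frac1\eta . \label{eq}
\end{equation}
There is a unique solution (see Section 3.1). The function $S_b(z)=\int g(x,z)\dd x$ is the Stieltjes transform of a symmetric law, whose distribution function we denote by $F_b$.

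The link with random matrices is Theorem 1 in \cite{PP}. Let $(X_{k,l})$ be a real, centered, square integrable field, obtained by applying a fixed function to the shifts of an i.i.d. field on $\mathbb{Z}^2$. Suppose that its covariances satisfy $\gamma_{k,l}=\gamma_{l,k}$. Then
\[
\gamma_{k,l}=\iint \mathrm{e}^{2\pi\ii(kx+ly)}b(x,y)\dd x\dd y
\]
for a kernel $b$, the (scaled) spectral density. The empirical spectral distribution of the symmetric matrix with entries $n^{-1/2}X_{k,l}$, $1\le l\le k\le n$, converges weakly to $F_b$ almost surely.

As we check in Section 3.2, $F_b$ has a continuous density $\rho_b$ on $\mathbb{R}\setminus\{0\}$. For two kernels $b,\tilde b$ we consider three distances, each with its exponent:
\begin{align*}
d_0&=\sup_{|E|\ge1}|F_b(E)-F_{\tilde b}(E)|, & \alpha_0(q)&=\min\Big\{\frac q2,\,1\Big\},\\
d_1&=\int_{|E|\ge1}|\rho_b(E)-\rho_{\tilde b}(E)|\dd E, & \alpha_1(q)&=\min\Big\{\frac q3,\,\frac q{q+1}\Big\},\\
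d_\infty&=\sup_{|E|\ge1}|\rho_b(E)-\rho_{\tilde b}(E)|, & \alpha_\infty(q)&=\min\Big\{\frac q8,\,\frac q{2q+4},\,\frac13\Big\}.
\end{align*}
For $q=\infty$ the exponents are $1$, $1$ and $1/3$.

\begin{theorem}\label{upper}
There is an absolute constant $C$ with the following property. If $1\le q\le\infty$ and $b,\tilde b$ are kernels with $\|b-\tilde b\|_q\le\delta$, where $0<\delta\le1$, then
\[
d_0\le C\delta^{\alpha_0(q)},\qquad d_1\le C\delta^{\alpha_1(q)}\log^2\frac2\delta,\qquad d_\infty\le C\delta^{\alpha_\infty(q)}.
\]
The three bounds for $q=2$ also hold if the hypothesis is replaced by $\|b^{1/2}-\tilde b^{1/2}\|_2\le\delta$.
\end{theorem}

The constant does not depend even on the variances of the fields. The cutoff at $|E|=1$ is a normalization, because
\begin{equation}
g_{r^2b}(x,rz)=r^{-1}g_b(x,z),\qquad r>0. \label{scale}
\end{equation}
Thus the theorem applies on $|E|\ge r$, with $\delta/r^2$ in place of $\delta$ and $rd_\infty$ in place of $d_\infty$. Some cutoff is needed, as the constant kernels $0$ and $\delta$ show.

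Our second result shows that every exponent in Theorem \ref{upper} is the best possible.

\begin{theorem}\label{lower}
For each $1\le q\le\infty$ and each $j\in\{0,1,\infty\}$ there are $c>0$ and kernels $b_n,\tilde b_n$ such that $0<\|b_n-\tilde b_n\|_q\to0$ and
\[
d_j(b_n,\tilde b_n)\ge c\,\|b_n-\tilde b_n\|_q^{\alpha_j(q)}.
\]
These kernels can be taken to be spectral densities, bounded by $6$, of real stationary Gaussian fields whose covariances vanish outside a finite set depending on $n$.
\end{theorem}

So the exponents are no better for bounded spectral densities than for integrable ones. We do not know whether the logarithm in the bound for $d_1$ can be removed.

\begin{remark}\label{rem}
\textup{(a)} For $q=2$ one can take $\delta^2=\sum(\gamma_{k,l}-\tilde\gamma_{k,l})^2$. For linear fields with innovations of variance $1$ and symmetric coefficients $a_{k,l}$, $\tilde a_{k,l}$, the last part of Theorem \ref{upper} applies with $\delta^2=\sum(a_{k,l}-\tilde a_{k,l})^2$. This gives rates for the finite range approximation used in \cite{PP}.

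\textup{(b)} The proof also gives $d_\infty\le C\delta^{1/4}$ when $B-\tilde B$ has norm at most $\delta\le1$ as an operator on $\mathbb{L}_2$. The first pair of kernels in Section 4.1 shows that $1/4$ is the best exponent for this norm.
\end{remark}

Finally, the symmetry of the kernels cannot be dropped.

\begin{proposition}\label{nonsym}
There are bounded nonnegative functions $b_m$ on $[0,1]^2$, not symmetric, which converge in $\mathbb{L}_1$ and have the following properties. For each $m$, equation \eqref{eq} has a unique solution, analytic in $z$, and the sequence $S_{b_m}(\ii)$ does not converge.
\end{proposition}

Proposition 4 in \cite{PP} is stated without symmetry, so this hypothesis has to be added there. The theorems of \cite{PP} need only the symmetric case, for which Lemma \ref{fixed} below gives an independent proof.

\section{Proofs}

We first collect facts about equation \eqref{eq} and estimate the derivative of its solution.

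\subsection{Preliminary considerations}

1. \textbf{Existence, uniqueness and approximation.}

\medskip

We use Theorem 2.1 in \cite{AEK1}. For a bounded kernel, \eqref{eq} has a unique solution, each $g(x,\cdot)$ is the Stieltjes transform of a symmetric probability measure with compact support, and
\begin{equation}
\|g(\cdot,z)\|_2\le2/|z|. \label{L2}
\end{equation}
As for any Stieltjes transform of a probability measure,
\begin{equation}
|g'|\le\frac{\Im g}\eta,\qquad \int_{\mathbb{R}}|g'(x,E+\ii\eta)|\dd E\le\frac\pi\eta. \label{pick}
\end{equation}

\begin{lemma}\label{fixed}
Let $g,\tilde g$ solve \eqref{eq} at the same $z\in\mathbb{C}^+$, for arbitrary kernels $b,\tilde b$. Then $\|g-\tilde g\|_2^2\le2\eta^{-4}\|b-\tilde b\|_1$.
\end{lemma}

\textbf{Proof.} Put $h=|g-\tilde g|$, $r=|g\tilde g|$, $m=(\Im g\,\Im\tilde g)^{1/2}$ and $\hat b=(b\tilde b)^{1/2}$. Since $\hat b$ lies between $b$ and $\tilde b$,
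\begin{equation}
\frac hr=|Bg-\tilde B\tilde g|\le\hat Bh+\frac1\eta\int|b-\tilde b|(\cdot,y)\dd y. \label{diff}
\end{equation}
In particular $h^2/r$ is integrable. The imaginary part of \eqref{eq} reads $\Im g/|g|^2=\eta+B\Im g$, so the Cauchy--Schwarz inequality gives $m/r\ge\eta+\hat Bm$. By the symmetry of $\hat b$ and the bound $m\le1/\eta$,
\[
\int h\,\hat Bh\le\int h^2\,\frac{\hat Bm}m\le\int\frac{h^2}r-\eta^2\int h^2 .
\]
Now multiply \eqref{diff} by $h$, integrate, and use $h\le2/\eta$. $\square$

\medskip

A \textit{step kernel} is constant on the sets $I_i\times I_j$, where $(I_i)$ is a finite partition of $[0,1]$ into sets of positive measure. Its solution is a step function on the same partition, so \eqref{eq} is then a finite system.

Given a kernel $b$, let $b_m$ be its averages over the dyadic squares of side $2^{-m}$. By Lemma \ref{fixed} the corresponding solutions converge in $\mathbb{L}_2$. They are bounded by $1/\eta$, so the limit solves \eqref{eq} for $b$, and by the same lemma it is the only solution. Expanding \eqref{eq} at infinity shows that $F_{b_m}$ has second moment $\|b\|_1$. Hence these laws are tight and converge weakly to a law $F_b$ with Stieltjes transform $S_b$.

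\bigskip

2. \textbf{An energy inequality for the linearized equation.}

\medskip

Let $b$ be a step kernel and let $g$ be a step function with $\Im g>0$ and $-1/g=z+Bg$. Here we allow $\eta=0$. Write
\[
g=|g|\mathrm{e}^{\ii\theta},\qquad s=\sin\theta>0,\qquad \mu(x,y)=b(x,y)\Im g(x)\Im g(y).
\]
The imaginary part of the equation becomes
\begin{equation}
\int\mu(x,y)\dd y+\eta\Im g(x)=s(x)^2. \label{row}
\end{equation}
This is the identity by which \cite{AEK1,AEK2} show that $|g|B|g|$ is a contraction. For instance, with the Cauchy--Schwarz inequality it gives
\begin{equation}
\iint b\,|g(x)|^2|g(y)|^2=\iint\mu\,\frac{|g(x)|}{s(x)}\frac{|g(y)|}{s(y)}\le\|g\|_2^2. \label{contr}
\end{equation}

For a complex step function $\ell$ define
\[
Q\ell=gB(g\ell),\qquad e=\Re\big(\bar\ell(\ell-Q\ell)\big),\qquad \mathcal{E}=\int e,
\]
and
\[
a_\pm=\frac{\mathrm{e}^{\pm\ii\theta}\ell}s,\quad a=\frac{|\ell|}s,\quad D(x,y)=|a_-(x)-a_+(y)|,\quad \chi=\frac{\Re(a_++a_-)}{2a}.
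\]
We set $\chi=0$ where $a=0$, so that $|\chi|\le1$ everywhere.

\begin{lemma}\label{energy}
Let $|z|=1$. There is a function $\omega\ge1$ with $\int\omega\le3$ such that
\[
\textup{(a)}\ \iint\mu D^2\le2\mathcal{E},\qquad
\textup{(b)}\ \int\frac{(\Im g)^2|\ell|^2}\omega\le\mathcal{E},\qquad
\textup{(c)}\ \int\chi e\le2\mathcal{E}.
\]
\end{lemma}

\textbf{Proof.} We have $(\bar\ell\,Q\ell)(x)=\int\mu(x,y)\overline{a_-(x)}a_+(y)\dd y$ and $|\ell|^2=s^2a^2$. Therefore, by \eqref{row},
\begin{equation}
e(x)=\eta\Im g(x)\,a(x)^2+\frac12\int\mu(x,y)\big(D(x,y)^2+a(x)^2-a(y)^2\big)\dd y. \label{point}
\end{equation}
Since $\mu$ is symmetric,
\begin{equation}
\mathcal{E}=\eta\int a^2\Im g+\frac12\iint\mu D^2, \label{total}
\end{equation}
which gives (a).

To prove (b), let $\Theta=\theta(x)+\theta(y)$. Then
\[
D(y,x)=|a_+(x)-a_-(y)|=|\mathrm{e}^{2\ii\Theta}a_-(x)-a_+(y)|,
\]
so $2a(x)|\sin\Theta|\le D(x,y)+D(y,x)$. With $R(x)=\int\mu\sin^2\Theta\dd y$, it follows that $\int Ra^2\le\iint\mu D^2$.

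Next put $\beta(x)=\int\mu(x,y)s(y)^{-2}\dd y$. By \eqref{row} and symmetry, $\int\beta\le1$. The imaginary part of $zg=-1-gBg$ gives
\[
s(x)\,|\Im(zg(x))|=\Big|\int\mu(x,y)\frac{\sin\Theta}{s(y)}\dd y\Big|\le\big(R(x)\beta(x)\big)^{1/2}.
\]
Since $|z|=1$, we have $\Im g\le|\Im(zg)|+\eta|g|$. Also $\eta\Im g\le1$ by \eqref{row}. Hence
\[
(s\Im g)^2\le\big((R\beta)^{1/2}+(\eta\Im g)^{1/2}\big)^2\le\Big(\frac R2+\eta\Im g\Big)(2\beta+1).
\]
Take $\omega=2\beta+1$, multiply by $a^2/\omega$, integrate and use \eqref{total}.

For (c) we use the elementary inequality $(|u|+|v|)\,\big|u/|u|-v/|v|\big|\le2|u-v|$ of Dunkl and Williams, valid for complex $u,v$ with the convention $0/0=0$. It gives
\[
|\chi(x)-\chi(y)|\,(a(x)+a(y))\le D(x,y)+D(y,x).
\]
Moreover $|a(x)-a(y)|\le\min\{D(x,y),D(y,x)\}$. By symmetrizing,
\begin{align*}
\frac12\iint\mu\,\chi(x)\big(a(x)^2-a(y)^2\big)&=\frac14\iint\mu\,\big(\chi(x)-\chi(y)\big)\big(a(x)^2-a(y)^2\big)\\
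&\le\frac12\iint\mu D^2\le\mathcal{E}.
\end{align*}
The other terms in \eqref{point} are nonnegative and have total integral $\mathcal{E}$. Since $|\chi|\le1$, (c) follows. $\square$

\medskip

By (b) and \eqref{scale}, $I-Q$ is invertible on step functions whenever $z\ne0$. The Jacobian of $g\mapsto1/g+z+Bg$ is $-g^{-1}(I-Q)g^{-1}$, so the implicit function theorem applies. The nearby solutions it produces still have positive imaginary part, and for $z\in\mathbb{C}^+$ uniqueness identifies them. We obtain the following.

\begin{corollary}\label{ift}
For a fixed partition and $z\in\mathbb{C}^+$, the solution depends smoothly on the values of the step kernel. If $E\ne0$ is real and a step function $h$ satisfies $-1/h=E+Bh$ and $\Im h>0$, then $g(\cdot,E+\ii\eta)\to h$ as $\eta\downarrow0$.
\end{corollary}

\bigskip

3. \textbf{Bounds for the derivative of the solution.}

\begin{proposition}\label{deriv}
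Let $b$ be a step kernel and $z\in\mathbb{C}^+$. Then the quantity $\Lambda(z)=\Re S_b'(z)+7|z|^{-2}$ is positive, and
\begin{gather}
\|g'\|_{4/3}\le3|z|^{-4/3}\eta^{-2/3},\qquad \|g'\|_2\le2|z|^{-1}\eta^{-1}, \label{D1}\\
\|\Re g'\|_1^2\le16\Lambda\|g'\|_1, \label{D2}\\
\iint b(x,y)|g'(x)||g(y)|^2\dd x\dd y\le\|g'\|_1+2\Lambda. \label{D3}
\end{gather}
\end{proposition}

\textbf{Proof.} By \eqref{scale} we may assume $|z|=1$. Take $\ell=g'/g$. Differentiating \eqref{eq} gives $\ell-Q\ell=g$. Thus $e=\Re(\bar\ell g)$, and Lemma \ref{energy}(b) reads
\begin{equation}
\int\frac{s^2|g'|^2}\omega\le\mathcal{E}\le\|g'\|_1. \label{key}
\end{equation}
By \eqref{pick}, $s\ge\eta|g'|/|g|$. H\"older's inequality now yields
\[
\|g'\|_{4/3}^4\le\int\frac{|g'|^4}{|g|^2\omega}\,\int|g|^2\int\omega\le12\eta^{-2}\|g'\|_{4/3}.
\]
This is the first bound in \eqref{D1}. The second follows from \eqref{L2} and \eqref{pick}.

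Put $J=\int s|g'|$. By \eqref{key}, $J\le(3\mathcal{E})^{1/2}\le\mathcal{E}+1$. Note that
\[
g'=a_+\Im g,\qquad e=\Re a_-\,\Im g,\qquad |a_+-a_-|=2sa.
\]
Hence both $\Re g'$ and $e$ differ from $\chi|g'|$ by at most $s|g'|$. A first consequence is
\[
\mathcal{E}\le\Re S_b'+2J\le\Re S_b'+\mathcal{E}/2+6,
\]
that is, $\mathcal{E}+2\le2\Lambda$. A second one, by Lemma \ref{energy}(c), is $\int\chi^2|g'|\le2\mathcal{E}+J$. Therefore
\[
\|\Re g'\|_1^2\le\|g'\|_1\int(|\chi|+s)^2|g'|\le\|g'\|_1(4\mathcal{E}+4J)\le16\Lambda\|g'\|_1 .
\]
Finally, the left side of \eqref{D3} equals $\iint\mu\,a(x)|g(y)|/s(y)$. Use $a(x)\le a(y)+D(x,y)$, then \eqref{row} and Lemma \ref{energy}(a). This bounds it by
\[
\|g'\|_1+(2\mathcal{E})^{1/2}\|g\|_2\le\|g'\|_1+\mathcal{E}+2\le\|g'\|_1+2\Lambda.\qquad\square
\]

By \eqref{L2} we have $|S_b(z)|\le2/|z|$. Consequently
\begin{equation}
\int_1^2\Lambda(E+\ii\eta)\dd E\le7\qquad\text{for all }\eta>0. \label{Lam}
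\end{equation}
We use this to show that, on average over $E$, the derivative is much smaller than \eqref{D1} allows.

\begin{proposition}\label{aver}
For every step kernel and $0<\eta\le1$,
\[
\int_1^2\|g'(\cdot,E+\ii\eta)\|_1\dd E\le CL(\eta)^2 .
\]
\end{proposition}

\textbf{Proof.} Let $Y(\tau)$ be one plus the supremum of the left side over all step kernels and all $\eta\ge\tau$. By \eqref{D1}, $Y(\tau)\le1+3\tau^{-2/3}$. By \eqref{D2} and \eqref{Lam},
\[
\int_1^2\|\Re g'(\cdot,E+\ii\eta)\|_1\dd E\le CY(\eta)^{1/2}.
\]
Applying \eqref{scale} to the intervals $[1/2,1]$, $[1,2]$ and $[2,4]$, we get
\begin{equation}
\int_{1/2}^4\|\Re g'(\cdot,u+\ii\eta/2)\|_1\dd u\le CY(\eta/4)^{1/2}. \label{near}
\end{equation}

We now recover $g'$ from its real part. The function $g'(x,\cdot+\ii\eta/2)$ belongs to the Hardy space $H^2(\mathbb{C}^+)$. With $f(u)=\Re g'(x,u+\ii\eta/2)$, the Schwarz formula gives
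\[
g'(x,E+\ii\eta)=\frac1{\pi\ii}\int_{\mathbb{R}}\frac{f(u)}{u-E-\ii\eta/2}\dd u .
\]
Let $E\in[1,2]$ and $\eta\le1$. Split the integral by a fixed smooth function $0\le\varphi\le1$, supported in $[1/2,4]$ and equal to $1$ on $[3/4,3]$. Put $\psi(u)=(1-\varphi(u))/(u-E-\ii\eta/2)$. Since $g(x,\cdot)$ is the Stieltjes transform of a probability measure, the Fourier transform of $f$ satisfies $|\hat f(\xi)|\le\pi|\xi|$. By Plancherel's theorem,
\[
\Big|\int_{\mathbb{R}}f\psi\Big|\le C\int_{\mathbb{R}}|\xi\hat\psi(\xi)|\dd\xi\le C\big(\|\psi'\|_{\mathbb{L}_2(\mathbb{R})}+\|\psi''\|_{\mathbb{L}_2(\mathbb{R})}\big)\le C.
\]
For the other part we use $\int_1^2|u-E-\ii\eta/2|^{-1}\dd E\le CL(\eta)$ and \eqref{near}. Altogether,
\[
Y(\tau)\le CL(\tau)\,Y(\tau/4)^{1/2},\qquad 0<\tau\le1.
\]
Iterate this inequality. We have $L(4^{-k}\tau)\le(1+2k)L(\tau)$, and $Y(4^{-n}\tau)^{2^{-n}}\to1$ by the initial bound on $Y$. Hence
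\[
Y(\tau)\le\prod_{k\ge0}\big(C(1+2k)L(\tau)\big)^{2^{-k}}\le CL(\tau)^2.\qquad\square
\]

\subsection{Proof of Theorem \ref{upper}}

We join the two kernels by a path and estimate the variation of the Stieltjes transform at height $\eta$. Differentiation along a path of covariances is also the method of \cite{Mai}. We then descend to the real axis and optimize in $\eta$.

\medskip

\textbf{Step 1. Boundary values and reduction to step kernels.}

By \eqref{D1} and dyadic approximation, every kernel satisfies $|S_b'(z)|\le3|z|^{-4/3}\eta^{-2/3}$. So $S_b(E+\ii\eta)$ converges as $\eta\downarrow0$, locally uniformly in $E\ne0$. By Stieltjes inversion, $F_b$ has a continuous density there, and
\begin{equation}
|\pi\rho_b(E)-\Im S_b(E+\ii\eta)|\le9\eta^{1/3},\qquad |E|\ge1. \label{down}
\end{equation}
This bound is uniform in $b$, so $\rho_{b_m}(E)\to\rho_b(E)$ for the dyadic averages $b_m$. Averaging does not increase $\|b-\tilde b\|_q$, $\|b^{1/2}-\tilde b^{1/2}\|_2$ or the operator norm of $B-\tilde B$. Using Fatou's lemma for $d_1$, we may therefore assume that $b$ and $\tilde b$ are step kernels on a common partition.

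For such kernels, integrating Proposition \ref{aver} in $\eta$ gives
\begin{equation}
\int_1^2|\pi\rho_b(E)-\Im S_b(E+\ii\eta)|\dd E\le C\eta L(\eta)^2,\qquad \eta\le1. \label{down1}
\end{equation}
It is enough to bound the contribution of $[1,2]$ to $d_1$. Indeed, by \eqref{scale} the interval $[2^k,2^{k+1}]$ then obeys the same bound with $4^{-k}\delta$ in place of $\delta$. These bounds add up to the stated one because $\alpha_1(q)\ge1/3$, and the densities are even.

\medskip

\textbf{Step 2. The variation along a path.}

Let $(b_t)_{0\le t\le1}$ be a smooth path of step kernels from $b$ to $\tilde b$. Write $g$ and $S$ for the solution and the Stieltjes transform at time $t$, and use a dot for $\partial_t$. By Corollary \ref{ift} we may differentiate \eqref{eq}, which gives $(I-Q)(\dot g/g)=g\dot Bg$. The operator $Q$ is symmetric for the bilinear form $\int uv$, and $(I-Q)(g'/g)=g$. Hence
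\begin{equation}
\dot S=\int g\,\frac{\dot g}g=\iint\dot b_t(x,y)\,g'(x)g(y)\dd x\dd y. \label{var}
\end{equation}
Let $W(z)=\int_{\mathbb{R}}(F_{\tilde b}-F_b)(u)(u-z)^{-1}\dd u$. Then $W'=S_{\tilde b}-S_b$ and $W$ vanishes at infinity. So \eqref{var} integrates to
\begin{equation}
W=\frac12\int_0^1\iint\dot b_t(x,y)\,g(x)g(y)\dd x\dd y\dd t. \label{W}
\end{equation}
Stieltjes inversion gives $d_0\le\pi^{-1}\sup_{|z|\ge1}|W(z)|$.

For $\eta\le1$ put $M(x,y)=\int_1^2|g'(x,E+\ii\eta)|\,|g(y,E+\ii\eta)|\dd E$. By \eqref{var},
\begin{equation}
\int_1^2|\dot S(E+\ii\eta)|\dd E\le\iint|\dot b_t|M. \label{varM}
\end{equation}
The Cauchy--Schwarz inequality and \eqref{pick} give $M^2\le\pi\eta^{-1}\int_1^2|g'(x)||g(y)|^2\dd E$. From \eqref{L2}, \eqref{D3}, \eqref{Lam} and Proposition \ref{aver} we obtain
\begin{equation}
\|M\|_1\le CL(\eta)^2,\qquad \iint(1+b_t)M^2\le C\eta^{-1}L(\eta)^2. \label{M}
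\end{equation}

\medskip

\textbf{Step 3. The case $q\ge2$.}

Take $b_t=(1-t)b+t\tilde b$, let $p$ be the exponent conjugate to $q$, and let $|z|\ge1$. By \eqref{W} and \eqref{L2}, $|W|\le2\delta$. This is the bound for $d_0$.

H\"older interpolation between the two bounds in \eqref{D1} gives
\[
\|g'\|_p\le3\eta^{-\kappa},\qquad \kappa=\max\Big\{\frac23,\ \frac13+\frac4{3q}\Big\}.
\]
Hence $|\dot S|\le\delta\|g'\|_p\|g\|_p\le6\delta\eta^{-\kappa}$, and by \eqref{down},
\[
\pi d_\infty\le18\eta^{1/3}+6\delta\eta^{-\kappa}.
\]
Choose $\eta^{1/3}=\delta^{1/(1+3\kappa)}$ and note that $1/(1+3\kappa)=\alpha_\infty(q)$. For $q=2$ this argument uses only the operator norm of $B-\tilde B$, as claimed in Remark \ref{rem}.

Interpolation in \eqref{M} gives $\|M\|_p\le C\eta^{-1/q}L(\eta)^2$. By \eqref{down1} and \eqref{varM},
\[
\int_1^2|\rho_b-\rho_{\tilde b}|\dd E\le C(\eta+\delta\eta^{-1/q})L(\eta)^2 .
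\]
The choice $\eta=\delta^{q/(q+1)}$ gives the bound for $d_1$.

\medskip

\textbf{Step 4. Square roots, and the case $q<2$.}

Suppose that $\Delta=\tilde b^{1/2}-b^{1/2}$ satisfies $\|\Delta\|_2\le\delta$. Take $b_t=(b^{1/2}+t\Delta)^2$, so that $\dot b_t=2\Delta b_t^{1/2}$. Apply the Cauchy--Schwarz inequality in \eqref{W}, \eqref{var} and \eqref{varM}. By \eqref{contr}, the bound $|g'|\le|g|/\eta$ and \eqref{M}, we get for $|z|\ge1$
\[
|W|\le2\delta,\qquad |\dot S|\le4\delta\eta^{-1},\qquad \int_1^2|\dot S|\dd E\le C\delta\eta^{-1/2}L(\eta),
\]
the last one for $\eta\le1$. These are the estimates used in Step 3 for $q=2$. The last assertion of the theorem follows.

Now let $1\le q<2$. Define $b^*=\tilde b$ where $|b-\tilde b|\le1$, and $b^*=b$ elsewhere. Then
\[
\|b-b^*\|_2^2\le\delta^q,\qquad \|(b^*)^{1/2}-\tilde b^{1/2}\|_2^2\le\|b^*-\tilde b\|_1\le\delta^q.
\]
Apply the bounds already proved to both pairs, with $\delta^{q/2}$ in place of $\delta$. Since $\alpha_j(q)=q\alpha_j(2)/2$ for $q\le2$, Theorem \ref{upper} is proved. $\square$

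\section{Examples}

We describe a step kernel by positive weights $m_i$ and a symmetric matrix $A$ with nonnegative entries. With $m=\sum m_i$, the set $I_i$ has measure $m_i/m$, and $b=mA_{ij}$ on $I_i\times I_j$. We choose each $I_i$ invariant under $x\mapsto1-x$. Equation \eqref{eq} becomes
\begin{equation}
-\frac1{g_i}=z+\sum_jA_{ij}m_jg_j,\qquad S_b=\frac1m\sum_im_ig_i. \label{sys}
\end{equation}

\subsection{A resonant block coupled to a cusp}

It is known that two blocks can produce a cusp \cite[Section 3.1]{AEK2}, and that a small block can make the solution large \cite[Section 11.2]{AEK1}. We couple the two effects. Fix $v\ge0$ and $\sigma\in\mathbb{R}$. For small $t>0$ put $k=\frac54-t-\sigma t^2$ and
\[
(m_0,m_1,m_2,m_3)=\Big(1,\frac18,t^4,1\Big),\qquad
A=\begin{pmatrix}1/2&5/2&t&0\\5/2&0&0&0\\t&0&v&5k/4\\0&0&5k/4&0\end{pmatrix}.
\]
Blocks $0$ and $1$ alone would have a cusp at $5/4$. Block $3$ brings the small block $2$ into resonance at this point.

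We solve \eqref{sys} at $z=5/4$ in the form $g_0=-1+tw$, $g_2=\xi/t^2$. Rows $1$ and $3$ give
\[
g_1=-\frac4{5(1+2g_0)}=\frac4{5(1-2tw)},\qquad g_3=-\frac4{5(1+kt^2\xi)}.
\]
In view of the identity
\begin{equation}
\frac1{g_0}+\frac54+\frac{g_0}2-\frac1{4(1+2g_0)}=\frac{(1+g_0)^3}{g_0(1+2g_0)}, \label{cusp}
\end{equation}
rows $0$ and $2$ become
\begin{equation}
\xi=-\frac{w^3}{(1-tw)(1-2tw)},\qquad -\frac1\xi=\sigma+w+v\xi+\frac{k^2\xi}{1+kt^2\xi}. \label{red}
\end{equation}
At $t=0$, with $V=v+25/16$, this system is
\begin{equation}
\xi=-w^3,\qquad 1-\sigma w^3-w^4+Vw^6=0. \label{six}
\end{equation}

For $\sigma=0$ there is a simple root $w=\ii y_V$, where $y_V>0$ solves $y^4+Vy^6=1$. For this root $\xi=\ii y_V^3$. So for small $|\sigma|$ there is a simple root $w(\sigma,v)$ near $\ii y_V$, for which $w$ and $\xi$ lie in $\mathbb{C}^+$. For small $t$ it continues to a solution of \eqref{red} with $w=w(\sigma,v)+O(t)$. All four $g_i$ then lie in $\mathbb{C}^+$. By Corollary \ref{ift} they are the boundary values of the solution of \eqref{eq}. Hence
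\begin{equation}
\pi\rho_b(5/4)=\frac8{17}\Big(1+\frac15\Big)\,t\,\Im w(\sigma,v)+O(t^2). \label{dens}
\end{equation}
We now form three pairs of kernels. Below, $c$ denotes positive constants independent of $t$.

\textit{First pair.} Take $\sigma=0$ and $v=0,1$. Since $y_V$ is strictly decreasing in $V$, \eqref{dens} gives $d_\infty\ge ct$. The kernels differ only on $I_2\times I_2$, so
\[
\|b-\tilde b\|_q\le Ct^{8/q}.
\]
The operator norm of $B-\tilde B$ is $t^4$.

\textit{Second pair.} Take $v=0$, and compare $\sigma=0$ with a fixed small $\sigma\ne0$. Write $w(\sigma,0)=x+\ii y$, so that $3x^2<y^2$. By \eqref{six}, $\sigma=w^{-3}-w+Vw^3$. The real part of this relation shows that $x\ne0$. Its imaginary part gives
\[
V=\frac1{(x^2+y^2)^3}-\frac1{y^2-3x^2}.
\]
The right side is strictly decreasing in $x^2$ and equals $V$ at $(0,y_V)$. Therefore $y\ne y_V$, and again $d_\infty\ge ct$. The kernels differ by $O(t^2)$ on a set of measure $O(t^4)$, so
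\[
\|b-\tilde b\|_q\le Ct^{2+4/q}.
\]

\textit{Third pair.} Keep only blocks $0$ and $1$, and replace $A_{00}$ by $1/2+t^3$. By \eqref{cusp}, the system at $z=5/4$ reduces to $w^3=(1-tw)^2(1-2tw)$. This has a root $w=\mathrm{e}^{2\pi\ii/3}+O(t)$. By Corollary \ref{ift},
\[
\pi\rho_b(5/4)=\frac89\cdot\frac65\cdot\frac{\sqrt3}2\,t+O(t^2).
\]
The kernels with parameters $t$ and $2t$ therefore satisfy $d_\infty\ge ct$ and $\|b-\tilde b\|_q\le Ct^3$.

These pairs give the exponents $q/8$, $q/(2q+4)$ and $1/3$, respectively.

\subsection{Many resonant blocks}

A lower bound in total variation requires the densities to differ on a large set. Fix a small $\varepsilon>0$, let $N$ be a large integer, and put $t=\varepsilon/N$. Let $\sigma,v_1,\dots,v_{5N}\in\{0,1\}$. We take $m_0=1$ and, for $1\le i\le5N$,
\[
m_i=t^2,\qquad A_{0i}=A_{i0}=k_i:=\frac iN+\sigma t,\qquad A_{ii}=v_i.
\]
All other entries of $A$ vanish. The implied constants below do not depend on $\varepsilon$ or $N$.

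Let $E\in[1,2]$. By \eqref{D1}, the $g_i$ have finite boundary values at $E$. They satisfy $\Im g_i\ge0$ and
\begin{equation}
\zeta:=-\frac1{g_0}=E+t^2\sum_{i\ge1}k_ig_i,\qquad 1+z_ig_i+v_it^2g_i^2=0, \label{comb}
\end{equation}
where $z_i=(E\zeta-k_i)/\zeta$. The imaginary part of row $i$ of \eqref{sys}, taken for $\eta>0$, gives $v_it^2|g_i|^2\le1$ in the limit. By \eqref{L2}, $t^2\sum_{i\ge1}|g_i|^2=O(1)$. Hence $\zeta=E+O(N^{-1/2})$.

Let $k_j$ be a point of the sequence $(k_i)$ nearest to $\Re(E\zeta)$. We claim that
\begin{equation}
\sum_{i\ne0,j}g_i=O(N),\qquad \sum_{i\ne0,j}k_ig_i=O(N). \label{rest}
\end{equation}
For $i\ne j$ we have $1/|z_i|=O(N/|i-j|)$. By \eqref{comb}, $|g_i|\le2/|z_i|$, and then $|g_i+1/z_i|\le4t^2/|z_i|^3$. So replacing $g_i$ by $-1/z_i$ changes the sums by $O(t^2N^3)=O(N)$. Since $k_i/(E\zeta-k_i)=-1+E\zeta/(E\zeta-k_i)$, it remains to show that
\[
\sum_{i\ne0,j}\frac1{E\zeta-k_i}=O(N).
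\]
Put $u=N(E\zeta-k_j)$, so that $|\Re u|\le1/2$. The two terms with $i=j\pm n$ together have modulus
\[
\frac{2N|u|}{|u^2-n^2|}\le\frac{N(1+2|\Im u|)}{n^2/4+(\Im u)^2},
\]
and these bounds add up to $O(N)$. For large $N$ the unpaired terms have $|i-j|\ge N/2$, so each of them is $O(1)$. This proves \eqref{rest}.

Put $\xi=tg_j$, which is $O(1)$. By \eqref{comb} and \eqref{rest},
\begin{equation}
\zeta=E+tk_j\xi+O(\varepsilon t). \label{zeta}
\end{equation}
We now restrict $E$ to one of the disjoint intervals
\[
J_n=\{E>0:\ E^2=n/N+xt,\ 0\le x\le1/4\},\qquad N<n<4N,
\]
each of length at least $t/16$. On $J_n$ we have $E\zeta-k_n=O(t)=O(\varepsilon/N)$. Thus $j=n$ if $\varepsilon$ is small, and
\[
z_n=t\Big(\frac{x-\sigma}E+E^2\xi+O(\varepsilon)\Big).
\]
Substituting in \eqref{comb} gives
\[
1+\frac{x-\sigma}E\,\xi+(E^2+v_n)\xi^2=O(\varepsilon).
\]
The roots of the quadratic on the left have imaginary parts $\pm\Phi_{\sigma,v_n}$, where $\Phi_{\sigma,v}>0$ and
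\[
\Phi_{\sigma,v}^2=\frac1{E^2+v}-\frac{(x-\sigma)^2}{4E^2(E^2+v)^2}\ge\frac3{20}.
\]
Since $\Im\xi\ge0$, we get $\Im\xi=\Phi_{\sigma,v_n}+O(\varepsilon)$. By \eqref{rest} and \eqref{zeta}, both $\Im g_0$ and $t^2\sum_{i\ge1}\Im g_i$ equal $t(\Im\xi+O(\varepsilon))$. Therefore
\begin{equation}
\pi\rho_b(E)=2t\big(\Phi_{\sigma,v_n}+O(\varepsilon)\big),\qquad E\in J_n. \label{bump}
\end{equation}
On these intervals,
\[
\Phi_{0,0}^2-\Phi_{0,1}^2\ge\frac1{20}-\frac1{64},\qquad \Phi_{0,0}^2-\Phi_{1,0}^2\ge\frac1{512}.
\]
We fix $\varepsilon$ so small that the resulting differences dominate the error in \eqref{bump}, and let $N\to\infty$. Let $b$ correspond to $\sigma=0$ and all $v_i=0$. We compare it with three kernels $\tilde b$.

\begin{enumerate}
\item Take $\sigma=0$ and all $v_i=1$. Then $\rho_b-\rho_{\tilde b}\ge ct$ on every $J_n$. Hence $d_1\ge ct$, while $\|b-\tilde b\|_q\le C(Nt^4)^{1/q}\le Ct^{3/q}$.
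\item Take $\sigma=1$ and all $v_i=0$. Again $d_1\ge ct$, while $\|b-\tilde b\|_q\le Ct(Nt^2)^{1/q}\le Ct^{1+1/q}$.
\item Take $\sigma=0$ and $v_i=1$ only for $i=2N$. Then $\rho_b-\rho_{\tilde b}\ge ct$ on $J_{2N}$. Hence $d_0\ge ct^2$, while $\|b-\tilde b\|_q\le Ct^{4/q}$.
\end{enumerate}

\medskip

\textbf{Proof of Theorem \ref{lower}.} Section 4.1 gives the three exponents in $\alpha_\infty$. The list above gives the two exponents in $\alpha_1$ and the exponent $q/2$ in $\alpha_0$. For the exponent $1$ in $\alpha_0$, take the constant kernels $1$ and $1+t$. They correspond to semicircle laws of variances $1$ and $1+t$, so $d_0\ge ct$.

For small $t$, all these kernels are bounded by $6$ and satisfy $b(1-x,1-y)=b(x,y)$. Replace both kernels of a pair by their Fej\'er means of the same order in each variable. This preserves nonnegativity, the upper bound and the symmetries, and it does not increase $\|b-\tilde b\|_q$. The means converge in $\mathbb{L}_1$. By Theorem \ref{upper} with $q=1$, the distance $d_j$ keeps at least half of its value when the order is large. The resulting trigonometric polynomials are spectral densities of real stationary Gaussian fields with finitely many nonzero covariances. $\square$

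\subsection{Kernels without symmetry}

\textbf{Proof of Proposition \ref{nonsym}.} The construction encodes a divergent Stieltjes continued fraction. Partition $[0,1]$ into sets $I_k$ of measure $7\cdot8^{-k}$, $k\ge1$. Let $b=4^k/|I_{k+1}|$ on $I_k\times I_{k+1}$ and $b=0$ elsewhere. Then $\|b\|_1=7$. Let $b_m$ keep only the rectangles with $k<m$. Each $b_m$ is bounded, and $b_m\to b$ in $\mathbb{L}_1$.

For $b_m$, equation \eqref{eq} forces $g=g_k$ on $I_k$, where
\[
g_k=-\frac1z\quad(k\ge m),\qquad g_k=-\frac1{z+4^kg_{k+1}}\quad(k<m).
\]
These functions are analytic and satisfy the side conditions in \eqref{eq}. At $z=\ii$ we have $g_k=\ii y_k$ with $0<y_k\le1$, $y_m=1$, and $y_k=(1+4^ky_{k+1})^{-1}$ for $k<m$.

If $k+2\le m$ and $y_{k+2}\ge3/4$, then $4^ky_{k+1}\le1/(4y_{k+2})\le1/3$, so $y_k\ge3/4$. For odd $m$ this gives $y_1\ge3/4$. For even $m$ it gives $y_2\ge3/4$, and hence $y_1\le1/4$. Since $|I_1|=7/8$,
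\[
\Im S_{b_m}(\ii)\ge\frac{21}{32}\quad(m\text{ odd}),\qquad \Im S_{b_m}(\ii)\le\frac{11}{32}\quad(m\text{ even}).\qquad\square
\]

\begin{thebibliography}{99}

\bibitem{AEK2} Ajanki, O., Erd\H{o}s, L. and Kr\"uger, T. (2017). Singularities of solutions to quadratic vector equations on the complex upper half-plane. \textit{Comm. Pure Appl. Math.} \textbf{70} 1672--1705. arXiv:1512.03703.

\bibitem{AEK1} Ajanki, O., Erd\H{o}s, L. and Kr\"uger, T. (2019). Quadratic vector equations on complex upper half-plane. \textit{Mem. Amer. Math. Soc.} \textbf{261}, no. 1261. arXiv:1506.05095.

\bibitem{Alt} Alt, J., Erd\H{o}s, L. and Kr\"uger, T. (2020). The Dyson equation with linear self-energy: spectral bands, edges and cusps. \textit{Doc. Math.} \textbf{25} 1421--1539. arXiv:1804.07752.

\bibitem{AZ} Anderson, G. and Zeitouni, O. (2008). A law of large numbers for finite-range dependent random matrices. \textit{Comm. Pure Appl. Math.} \textbf{61} 1118--1154.

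\bibitem{BMP} Banna, M., Merlev\`ede, F. and Peligrad, M. (2015). On the limiting spectral distribution for a large class of symmetric random matrices with correlated entries. \textit{Stochastic Process. Appl.} \textbf{125} 2700--2726.

\bibitem{CHS} Chakrabarty, A., Hazra, R. S. and Sarkar, D. (2016). From random matrices to long range dependence. \textit{Random Matrices Theory Appl.} \textbf{5}. arXiv:1401.0780.

\bibitem{KP} Khorunzhy, A. and Pastur, L. (1994). On the eigenvalue distribution of the deformed Wigner ensemble of random matrices. \textit{Adv. Soviet Math.} \textbf{19} 97--127.

\bibitem{Mai} Mai, T. (2022). The Dyson equation for $2$-positive maps and H\"older bounds for the L\'evy distance of densities of states. arXiv:2210.04743.

\bibitem{PP} Peligrad, C. and Peligrad, M. (2016). The limiting spectral distribution in terms of spectral density. \textit{Random Matrices Theory Appl.} \textbf{5}, no. 1. arXiv:1601.04362.

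\bibitem{W} Wegner, F. (1979). Disordered system with $n$ orbitals per site: $n=\infty$ limit. \textit{Phys. Rev. B} \textbf{19} 783--792.

\end{thebibliography}
\end{document}
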